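# Maximum-Gain Rectilinear Convex Regions in $O(N^2\log N)$ Time

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study tests that split a relation by a region in the plane of two numeric attributes. The basic step in optimizing such a test is to find a region of maximum total gain in an $N\times N$ grid of pixels with real gains. This step takes $O(N^2)$ time for x-monotone regions, whereas the known algorithm for rectilinear convex regions takes $O(N^3)$ time. We show that the extra factor of $N$ is unnecessary: a connected rectilinear convex region of maximum gain can be computed exactly in $O(N^2\log N)$ time, counting additions and comparisons at unit cost. We also prove that, if a uniform penalty on the perimeter is part of the input, the problem becomes at least as hard as the maximum subarray problem, for which no nearly quadratic algorithm is known.

*key words: decision trees, regression trees, rectilinear convex regions, Monge matrices*

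## 1. Introduction

When two numeric attributes are correlated, a node of a decision tree or a regression tree may profitably ask whether a record falls in a region of their plane [10], [14]. Morishita and Nakaya [15] describe how to optimize such a test. The plane is divided into $N\times N$ pixels, and the search is reduced to a sequence of *hand probes* [4]. Each probe assigns real gains to the pixels and asks for a region of maximum total gain.

Two families of regions are considered in [15]. An x-monotone region is undivided in every column, and a probe costs $O(N^2)$ time [11]. A rectilinear convex region is also undivided in every row, and a probe costs $O(N^3)$ time by the 1997 algorithm of Yoda et al. [19]. We ask whether convexity in the second direction really costs a factor of $N$. One might expect that it does, because finding the best *rectangle* is already as hard as detecting a negative triangle in a weighted graph with $\Omega(N)$ vertices [5].

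We know of no improvement on [19]. The closest later work concerns rectilinear convex hulls of weighted points. González-Aguilar et al. [12] maximize the weight in time cubic in the number of points, and a recent preprint [16] makes the time nearly quadratic. Both fill tables indexed by pairs of points, and the pixels of a grid give about $N^4$ such pairs.

We present a deterministic algorithm that performs a probe in $O(N^2\log N)$ time, which is within a logarithmic factor of the time needed to read the grid. The difficulty is that the upper and the lower boundary of a region must not cross, although they are optimized for opposite weights. We overcome it by finding an optimal pair of disjoint monotone paths, under two unrelated weight functions, in time nearly linear in the size of the grid. Finally we show that charging for the perimeter brings back the difficulty of rectangles.

## 2. Preliminaries

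### 2.1 Grid Regions and Gains

For $1\le i,j\le N$, the pixel $p_{i,j}$ is the square $[i-1,i]\times[j-1,j]$. It lies in column $i$ and row $j$. A *region* is a set of pixels. It is *connected* if any two of its pixels are joined by a sequence of its pixels in which consecutive ones share a side. It is *rectilinear convex* if it is connected and its pixels in each row and in each column are consecutive. We admit the empty region.

Each pixel has a real *gain* $w_{i,j}$, and $w(R)$ denotes the total gain of a region $R$. An addition, a subtraction or a comparison takes unit time.

We may assume that $N+1$ is a power of two. Otherwise we enlarge the grid with pixels of gain $-1-\sum|w_{i,j}|$, which no optimal region contains.

### 2.2 Splitting Criteria and Stamp Points

Suppose that there are $n$ records whose objective values sum to $m$. Boolean values are read as 0 and 1. Let $p_{i,j}$ hold $n_{i,j}$ records, with objective sum $m_{i,j}$. The *stamp point* of $R$ is $(x,y)=\sum_{p_{i,j}\in R}(n_{i,j},m_{i,j})$. The entropy (for a Boolean objective) and the interclass variance of the splitting by $R$ are

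$$Ent(x,y)=\frac xn\,ent\Big(\frac yx\Big)+\frac{n-x}n\,ent\Big(\frac{m-y}{n-x}\Big),$$

$$Var(x,y)=x\Big(\frac yx-\frac mn\Big)^2+(n-x)\Big(\frac{m-y}{n-x}-\frac mn\Big)^2 .$$

Here $ent(p)=-p\ln p-(1-p)\ln(1-p)$, and a side with no records contributes zero.

$Ent$ is concave and $Var$ is convex [15, Theorems 2.1 and 2.3]. Hence the minimum entropy and the maximum interclass variance are attained at vertices of the convex hull of the stamp points. A *probe with slope $\theta$* maximizes $y-\theta x$. This is the maximum-gain problem with $w_{i,j}=m_{i,j}-\theta n_{i,j}$.

### 2.3 Monge Matrices

We call a matrix $M$ over $\mathbb R\cup\{-\infty\}$ *Monge* if

$$M[i,j]+M[i',j']\ \ge\ M[i,j']+M[i',j]\qquad(i<i',\ j<j').$$

Submatrices and transposes of Monge matrices are Monge. We use the matrix searching algorithm of Aggarwal et al. [1] in the following standard form.

**Lemma 2.1:** Let $M$ be a $p\times q$ Monge matrix. After $O(pq)$ preprocessing, for any vector $z$ over $\mathbb R\cup\{-\infty\}$ we can compute $\max_j(M[i,j]+z_j)$ for all $i$, together with maximizers, in $O(p+q)$ time.

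**Proof:** See Appendix. ∎

### 2.4 Paths and Cells

**The Grid Graph**

Let $\Gamma$ have the vertices $\{0,\dots,N\}^2$, which are the corners of the pixels. Its edges are the rightward and upward unit steps that have at least one end at a vertex. An edge with only one such end is a *stub*. Left and bottom stubs enter the grid, while top and right stubs leave it. Stubs always have weight zero.

A *path* is a sequence of edges $e_0,\dots,e_k$ ($k\ge0$) in which each edge but the last ends at the vertex where the next one begins. These $k$ vertices are the vertices of the path. Its weight is the total weight of $e_1,\dots,e_k$. Two paths are *disjoint* if they have no common vertex.

For a rectangle $Q$ of vertices, let $In(Q)$ and $Out(Q)$ be the sets of edges entering and leaving $Q$. We order $In(Q)$ down the left side and then rightward along the bottom. We order $Out(Q)$ rightward along the top and then down the right side. The next fact is well known [3], [18].

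**Lemma 2.2:** Fix edge weights and a set $Z$ of vertices. For $e\in In(Q)$ and $f\in Out(Q)$, let $M[e,f]$ be the maximum weight of a path from $e$ to $f$ that avoids $Z$, or $-\infty$ if there is none. Then $M$ is Monge.

**Proof:** If $e<e'$ and $f<f'$, these edges appear around $Q$ in the order $e,e',f',f$. A path from $e$ to $f'$ and a path from $e'$ to $f$ stay in $Q$, and so they share a vertex. Exchanging their parts after that vertex gives paths from $e$ to $f$ and from $e'$ to $f'$ with the same total weight. ∎

**The Order of Vertices**

We divide the vertices recursively into rectangles called *cells*. The root cell contains all the vertices. A square cell $Q$ with more than one vertex is cut into a left half $Q_1$ and a right half $Q_2$. A non-square cell is cut into a lower half $Q_1$ and an upper half $Q_2$.

There are $O(\log N)$ levels, and a cell of height $k$ has at least $k^2/2$ vertices. Therefore spending $O(k^2)$ time on each cell of height $k$, for all $k$, takes $O(N^2\log N)$ time in total.

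For distinct vertices, write $z\prec z'$ if the smallest cell containing both has $z$ in its first child. This is a total order in which every cell is an interval. Write $z\le z'$ for the coordinatewise order. If $z\le z'$ and $z\ne z'$, then $z\prec z'$. In particular, the vertices of a path increase with respect to $\prec$.

## 3. Representing Regions by Four Staircases

Chrobak and Dürr [7] describe a rectilinear convex region by the four corner regions outside it. We need a variant in which the region may leave rows and columns empty.

A *frame* consists of four lattice paths, for some $a,b,c,d\in\{0,\dots,N\}$:

| Path | From | To | Steps |
|---|---|---|---|
| $\alpha$ | $(0,a)$ | $(b,N)$ | right, up |
| $\beta$ | $(b,N)$ | $(N,c)$ | right, down |
| $\delta$ | $(0,a)$ | $(d,0)$ | right, down |
| $\gamma$ | $(d,0)$ | $(N,c)$ | right, up |

The frame is *proper* if $\alpha$ and $\gamma$ have no common vertex, and $\beta$ and $\delta$ have no common vertex.

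Exactly one horizontal step of $\alpha$ or $\beta$ crosses column $i$. Let $t_i$ be its height, and define $s_i$ in the same way for $\delta$ and $\gamma$. The *region of the frame* is $\{p_{i,j}\mid s_i<j\le t_i\}$.

Give the step across column $i$ at height $y$ the weight $\sum_{j\le y}w_{i,j}$, and give vertical steps weight zero. Call this weighting $h$. The *value* of the frame is

$$h(\alpha)+h(\beta)-h(\gamma)-h(\delta).$$

**Proposition 3.1:** The region of a proper frame is rectilinear convex, and its gain equals the value of the frame. Conversely, every non-empty rectilinear convex region is the region of a proper frame with $b\ne d$.

**Proof:** See Appendix. ∎

A proper frame obeys two disjointness constraints. We remove one of them by a reflection. A reflection is used for a similar purpose in [12]; here we adapt it to the order $\prec$.

Call $u=(d,a)$ the *start key* and $v=(b,c)$ the *end key* of the frame. The frame is *forward* if $\alpha$ and $\gamma$ have no common vertex and $u\prec v$.

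**Proposition 3.2:** Every forward frame is proper. If a proper frame has $b\ne d$, then it or its left-right mirror image is forward.

**Proof:** A common vertex $z$ of $\beta$ and $\delta$ satisfies $v\le z\le u$, which is impossible when $u\prec v$.

Now take a proper frame with $b\ne d$. Its mirror image is proper and has the keys $u'=(N-d,c)$ and $v'=(N-b,a)$. Let $Q$ be the smallest cell containing $u$ and $v$. The mirror image of $Q$ is the smallest cell containing $u'$ and $v'$.

If $Q$ is cut into left and right halves, then $u\prec v$ means $d<b$, and $u'\prec v'$ means $b<d$. Otherwise $a\ne c$, and the two conditions mean $a<c$ and $c<a$ respectively. In either case one of them holds. ∎

## 4. Computing Optimal Pairs of Disjoint Paths

Let $\omega_1,\omega_2$ be arbitrary real edge weightings of $\Gamma$, and let $g,g'$ be arbitrary real functions on its vertices.

A *pair* consists of a path $\alpha$ from a left stub to a top stub and a path $\gamma$ from a bottom stub to a right stub. We name the stubs by their positions, so that $\alpha$ leads from $a$ to $b$ and $\gamma$ leads from $d$ to $c$. The keys of the pair are $u=(d,a)$ and $v=(b,c)$, and its value is

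$$g(u)+\omega_1(\alpha)+\omega_2(\gamma)+g'(v).$$

The pair is *feasible* if its paths are disjoint and $u\prec v$.

**Theorem 4.1:** A feasible pair of maximum value can be computed in $O(N^2\log N)$ time.

It is a classical idea to advance two paths together along a topological order [9], [17]. We advance them by whole cells. If at most one path visits a cell, they cannot collide there, and Monge matrices carry them past it. All the states in which both paths enter the cell are handed to a single recursive call.

**Advancing Paths without the Constraint**

For $r=1,2$, let $D_r(e,f)$ be the maximum $\omega_r$-weight of a path from $e$ to $f$. It is $0$ if $e=f$, and $-\infty$ if there is no such path.

Let $Q=I\times J$ be a cell. Let $S_1(Q)$ and $T_2(Q)$ be the sets of left and right stubs with positions in $J$. Let $S_2(Q)$ and $T_1(Q)$ be the sets of bottom and top stubs with positions in $I$. If $Q$ has children, let $\Pi(Q)$ be the set of edges that enter or leave a child.

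**Lemma 4.1:** After $O(N^2\log N)$ preprocessing, the following takes $O(k^2)$ time for any cell $Q$ of height $k\ge2$. Given sets $E_r\subseteq S_r(Q)\cup\Pi(Q)$ and $E'_r\subseteq\Pi(Q)\cup T_r(Q)$, and any table $G$ on $E_1\times E_2$, compute

$$\max_{(e,f)\in E_1\times E_2}\big(G[e,f]+D_1(e,e')+D_2(f,f')\big)$$

for all $(e',f')\in E'_1\times E'_2$. When $E_r\subseteq S_r(Q)$ and $E'_r\subseteq T_r(Q)$, we may replace $D_r$ by $X^r_Q$, the maximum $\omega_r$-weight of a path avoiding $Q$.

**Proof:** Fix $r$ and omit it from the notation. We attach four matrices to each cell $Q$:

- $L_Q$, the values of $D$ on $S(Q)\times In(Q)$;
- $M_Q$, the values of $D$ on $In(Q)\times Out(Q)$;
- $U_Q$, the values of $D$ on $Out(Q)\times T(Q)$;
- $X_Q$, on $S(Q)\times T(Q)$.

By Lemma 2.2, $M_Q$ and $X_Q$ are Monge. The finite entries of $L_Q$ describe paths across the rectangle between $Q$ and the left border (if $r=1$) or the bottom border (if $r=2$). Its other columns contain only $-\infty$, so $L_Q$ is Monge too. If that rectangle is empty, the finite entries merely match each stub with itself, and the Monge inequality is trivial. The same argument applies to $U_Q$.

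Suppose that $Q$ has children. Form an acyclic network on separate copies of $S(Q)$, $\Pi(Q)$ and $T(Q)$, whose arcs are the finite entries of

$$L_Q,\quad M_{Q_1},\quad M_{Q_2},\quad U_Q,\quad X_Q .$$

A path of $\Gamma$ from $S(Q)\cup\Pi(Q)$ to $\Pi(Q)\cup T(Q)$ splits at its edges in $\Pi(Q)$ into pieces of these five types. The types occur in the listed order, each at most once. Conversely, consecutive pieces form a path. Thus the longest paths of the network give $D$. If we omit $M_{Q_j}$, they give the best paths avoiding $Q_j$.

Given values $z_e$ on the nodes, we can therefore compute $\max_e(z_e+D(e,e'))$ for all $e'$ by five applications of Lemma 2.1. We call this a *sweep*. It takes $O(k)$ time.

We compute the matrices $M_Q$ bottom-up, as in [3], [18]. They are immediate for single vertices. For a larger cell, one sweep from each edge of $In(Q)$ suffices, using only $M_{Q_1}$ and $M_{Q_2}$.

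We compute the other matrices top-down, as is done for external distances in planar graphs [6]. At the root, $L$ and $U$ match each stub with itself, and $X$ has no finite entry. For a child $Q_j$ of $Q$, each row of $L_{Q_j}$ or $U_{Q_j}$ is obtained by one sweep in the network of $Q$. Each row of $X_{Q_j}$ is obtained by one sweep omitting $M_{Q_j}$. Including the preprocessing of Lemma 2.1, this costs $O(k^2)$ time per cell.

Finally, given $G$, we sweep every column with $r=1$, and then every row of the result with $r=2$. This uses $O(k)$ sweeps. To replace $D_r$ by $X^r_Q$, we apply that matrix alone. ∎

**Cuts and Tables**

Fix a cell $Q$ with children. Let $P_0$ be the set of vertices that precede all of $Q$, and let $K_0=In(Q)$. For $j=1,2$, define

$$P_j=P_{j-1}\cup Q_j,\qquad K_j=(K_{j-1}\setminus In(Q_j))\cup Out(Q_j).$$

Then $In(Q_j)\subseteq K_{j-1}$ and $K_2=Out(Q)$.

Each $P_j$ is an initial segment of $\prec$. Every edge of $K_j$ begins in $P_j$ or outside the grid, and it ends outside $P_j$. This gives the following facts about a path that starts with a left or bottom stub.

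- **(C1)** It has at most one edge in $K_j$. If it has one, its vertices before that edge are in $P_j$, and its later vertices are not.
- **(C2)** If it has an edge $e\in K_j$ with $j\ge1$, then it has an edge in $K_{j-1}$. That edge is $e$ itself unless $e\in Out(Q_j)$.
- **(C3)** If it meets $Q$ and ends with a top or right stub, then it has an edge in each $K_j$. For $j=1,2$, it meets $Q_j$ exactly when its edge in $K_{j-1}$ belongs to $In(Q_j)$.

A *partial pair* consists of a path starting with a left stub $a$ and a path starting with a bottom stub $d$. Its start key is $u=(d,a)$. Its value is the sum of $g(u)$, the $\omega_1$-weight of the first path and the $\omega_2$-weight of the second. By monotonicity of the paths we have one more fact.

- **(C4)** Every common vertex $z$ of a partial pair satisfies $u\le z$. For a pair, it also satisfies $z\le v$.

For $(e,f)\in K_j^2$, let $F_j[e,f]$ be the maximum value of a disjoint partial pair that ends with $e$ and $f$ and has its start key in $P_j$. It is $-\infty$ if there is none.

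The tables $F_0$ and $F_2$ also make sense for a cell with one vertex, if we put $P_2=P_0\cup Q$ and $K_2=Out(Q)$. By definition, the table $F_0$ of a child $Q_j$ is the restriction of its parent's $F_{j-1}$ to $In(Q_j)^2$. Likewise, the child's $F_2$ is the restriction of its parent's $F_j$ to $Out(Q_j)^2$.

**The Algorithm**

The procedure $Visit(Q,F_0)$ returns $F_2$ and reports candidate values along the way. If $Q$ is a single vertex, it returns the table whose entries are all $-\infty$. Otherwise it performs the following steps.

1. Report the maximum, over $u=(d,a)\in Q_1$ and $v=(b,c)\in Q_2$, of
$$g(u)+g'(v)+\max\{X^1_Q[a,b]+D_2(d,c),\ D_1(a,b)+X^2_Q[d,c]\}.$$

2. For $j=1$ and then $j=2$, do the following.

   (a) Report the maximum, over $v=(b,c)\in Q_j$ and $(e,f)\in K_{j-1}^2\setminus In(Q_j)^2$, of
   $$F_{j-1}[e,f]+D_1(e,b)+D_2(f,c)+g'(v).$$

   (b) For each $(e,f)\in K_j^2\setminus Out(Q_j)^2$, set $F_j[e,f]$ to the larger of
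   $$\max_{(e',f')\in K_{j-1}^2}\big(F_{j-1}[e',f']+D_1(e',e)+D_2(f',f)\big)$$
   and
   $$\max_{u=(d,a)\in Q_j}\big(g(u)+D_1(a,e)+D_2(d,f)\big).$$

   (c) Obtain $F_j$ on $Out(Q_j)^2$ by calling $Visit$ on $Q_j$ with the restriction of $F_{j-1}$ to $In(Q_j)^2$.

3. Return $F_2$.

At the root, $P_0$ is empty, so we start with $F_0\equiv-\infty$. The answer is the largest value reported.

**Proof of Theorem 4.1**

We first show that the tables are correct. Two paths that leave the same vertex are not disjoint, which justifies the case of a single vertex. Step 2(c) is correct by induction.

For Step 2(b), consider a partial pair ending with $(e,f)\in K_j^2\setminus Out(Q_j)^2$. By (C1) and (C2), one of its paths has all its vertices in $P_{j-1}$. Hence every common vertex lies in $P_{j-1}$.

- If the start key is in $P_{j-1}$, the paths are disjoint exactly when their parts up to $K_{j-1}$ are disjoint. This gives the first maximum.
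- If the start key is in $Q_j$, then (C4) excludes common vertices in $P_{j-1}$, so the paths are automatically disjoint. This gives the second maximum.

Next we show that every finite reported value belongs to a feasible pair. In Step 1 we have $u\prec v$. By (C4) a common vertex would lie in $Q$, but one of the paths avoids $Q$.

In Step 2(a) we have $u\in P_{j-1}$ and $v\in Q_j$, so again $u\prec v$. By (C4) a common vertex would lie in $P_j$. It cannot lie in $P_{j-1}$, by (C1) and the definition of $F_{j-1}$. It cannot lie in $Q_j$, by (C3).

Conversely, take any feasible pair. Let $Q$ be the smallest cell containing both keys, so that $u\in Q_1$ and $v\in Q_2$. If one of the paths avoids $Q$, then Step 1 for $Q$ reports at least the value of the pair.

Otherwise, let $Q'\subseteq Q$ be the smallest cell that contains $v$ and is met by both paths. It is not a single vertex, because the paths are disjoint. Its child $Q'_j$ containing $v$ is avoided by one of them. Moreover $u$ precedes all of $Q'_j$, because $Q'_j\subseteq Q_2$. By (C3), Step 2(a) for $Q'$ and $j$ reports at least the value of the pair. Thus the answer is the optimal value.

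Each cell is visited once. Steps 1, 2(a) and 2(b) consist of a constant number of applications of Lemma 4.1 and scans of tables with $O(k^2)$ entries. The total time is therefore $O(N^2\log N)$. Recording the maximizers and tracing them back yields the two paths within the same bound. ∎

## 5. Computing Optimal Tests with Rectilinear Convex Regions

**Theorem 5.1:** For arbitrary real gains on an $N\times N$ grid, a rectilinear convex region of maximum gain can be computed in $O(N^2\log N)$ time.

**Proof:** Put $\omega_1=h$ and $\omega_2=-h$, and define

$$g(d,a)=\max_\delta\,(-h(\delta)),\qquad g'(b,c)=\max_\beta\,h(\beta),$$

where $\delta$ and $\beta$ have the endpoints given in Section 3. When the grid is turned upside down, $\delta$ and $\beta$ become paths of $\Gamma$ between stubs. Hence $g$ and $g'$ are parts of two root matrices $M_Q$, and we compute them in $O(N^2\log N)$ time as in Lemma 4.1.

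In a forward frame, $\beta$ and $\delta$ are constrained only by their endpoints. Theorem 4.1 therefore yields a forward frame of maximum value. We repeat the computation on the left-right mirror image of the grid and reflect the result back.

By Propositions 3.1 and 3.2, both frames give rectilinear convex regions whose gains equal their values. By the same propositions, every non-empty rectilinear convex region is a candidate in one of the two runs. We output the best of the two regions and the empty region. ∎

Theorem 5.1 lowers the time bound for each probe by a factor of $N/\log N$ in any hand-probing search, including the guided branch-and-bound search described in [15]. The following worst-case bounds result.

**Corollary 5.1:** Suppose that the numbers $n_{i,j}$ and $m_{i,j}$ have been tabulated, and that arithmetic operations and evaluations of the criterion take unit time.

1. For a Boolean objective attribute, a rectilinear convex region of minimum entropy can be computed in $O(n^{2/3}N^2\log N)$ time.
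2. For a numeric objective attribute, one of maximum interclass variance can be computed in $O(nN^2\log N)$ time.
3. For a Boolean objective attribute, one that misclassifies the fewest records, when we predict true inside and false outside, can be computed in $O(N^2\log N)$ time.

**Proof:** We trace the upper hull of the stamp points by the method of Eisner and Severance [8]. Start with $(0,0)$ and $(n,m)$, and probe with the slope of the chord between two consecutive known points. Either the probe confirms that the chord lies on the hull, or it finds a new hull point between them.

At most one point is found in the interior of each hull edge, because afterwards any chord with the slope of that edge lies on the edge. Thus the number of probes is linear in the number of hull vertices. The lower hull is traced by negating the objective values.

Each half of the hull has at most $n+1$ vertices, which proves the second claim. In the Boolean case the hull is a lattice polygon in $[0,n]^2$, and the classical bound of $O(n^{2/3})$ vertices applies (see [13]). Indeed, its edge vectors are distinct and have total length at most $4n$. Only $O(n^{2/3})$ integer vectors have length at most $n^{1/3}$, and at most $4n^{2/3}$ edges are longer. This proves the first claim.

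The number of misclassified records is $m-2(y-x/2)$, so the third claim needs a single probe with slope $1/2$. ∎

## 6. Computing Optimal Regions under a Perimeter Penalty

A natural way to discourage long and thin regions is to maximize

$$w(R)-\lambda\,per(R),$$

where $per(R)$ is the perimeter of $R$ and $\lambda>0$ is given. Our representation does not accommodate this term. A frame reaches the border of the grid along parts that enclose no pixels, and those parts must be free of charge. We show that the penalized problem in fact contains the problem for rectangles.

The *maximum subarray problem* asks for the largest sum of a possibly empty block of consecutive rows and consecutive columns of a matrix.

**Theorem 6.1:** Given a $k\times k$ integer matrix $Z$, let $\lambda=1+\sum|Z[p,q]|$. In $O(k^2)$ time we can construct a square grid of side $4k-1$, with integer gains of absolute value at most $5\lambda$, such that the maximum of $w(R)-\lambda\,per(R)$ over rectilinear convex regions equals the maximum subarray sum of $Z$.

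**Proof:** For convenience, index the pixels by $|i|\le 2k-1$ and $4\le j\le 4k+2$. Introduce the diagonal coordinates

$$\xi=\frac{i+j}2,\qquad \eta=\frac{j-i}2 .$$

The grid contains every pixel with $2\le\xi,\eta\le 2k+1$. Call a pixel *black* if $i+j$ is even, and *white* otherwise. Give black pixels gain $4\lambda$ and white pixels gain $-4\lambda$. Then add $Z[p,q]$ to the gain of the black pixel with $(\xi,\eta)=(2p,2q)$.

Let $R$ be rectilinear convex, with $\rho$ non-empty rows and $\kappa$ non-empty columns. Then $per(R)=2(\rho+\kappa)$. Let $\sigma$ be the number of black pixels of $R$ minus the number of white ones, and let $Z(R)$ be the sum of the entries placed in $R$. We have

$$w(R)-\lambda\,per(R)=Z(R)-2\lambda\big((\rho-\sigma)+(\kappa-\sigma)\big).$$

A non-empty row contributes at most 1 to $\sigma$, with equality exactly when both of its ends are black. The same holds for columns. Hence $\sigma\le\rho$ and $\sigma\le\kappa$.

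Call $R$ *tight* if $\sigma=\rho=\kappa$. Equivalently, every white pixel of $R$ has its four neighbors in $R$. A tight region has objective value $Z(R)$. Any other region has a negative objective value and loses to the empty region. It remains to show that the values $Z(R)$ of tight regions are exactly the subarray sums.

Let $R$ be non-empty and tight, and let it occupy columns $l,\dots,r$. Let $\tau_i$ and $\mu_i$ be the rows of its top and bottom pixels in column $i$. These pixels are black, so $\tau_{i+1}-\tau_i$ is odd.

Suppose that $\tau_{i+1}\ge\tau_i+3$. Since the two columns overlap, the white pixel just below the top of column $i+1$ belongs to $R$. Its left neighbor does not, which contradicts tightness. By symmetry, both $\tau$ and $\mu$ change by exactly 1 from each column to the next.

Columns $l$ and $r$ contain no white pixel, so each consists of one pixel. As shown in the proof of Proposition 3.1, $\tau$ first rises and then falls, while $\mu$ first falls and then rises. Consequently

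$$\tau_i=\min(\tau_l+i-l,\ \tau_r+r-i),\qquad \mu_i=\max(\tau_l-i+l,\ \tau_r-r+i).$$

Thus $R$ is defined by $\tau_l+l\le2\xi\le\tau_r+r$ and $\tau_r-r\le2\eta\le\tau_l-l$. It follows that $Z(R)$ is a subarray sum.

Conversely, for a block $[p_1,p_2]\times[q_1,q_2]$, take all the pixels with

$$2p_1\le\xi\le2p_2+1,\qquad 2q_1\le\eta\le2q_2+1 .$$

They are consecutive in every row and column. In the $(\xi,\eta)$-plane, the white ones are the centers of the unit squares of a rectangle, and the black ones are the corners of these squares. Each center is adjacent to its four corners. The region is therefore connected and tight, and $Z(R)$ is the sum of the block. ∎

Backurs, Dikkala and Tzamos [5, Section 4] reduce the detection of a negative triangle in a weighted graph with $k$ vertices to a maximum subarray problem of side $O(k)$, in $O(k^2)$ time. Hence an $O(N^c)$-time algorithm for the penalized problem, with $c\ge2$, would detect negative triangles in $O(k^c)$ time. Theorem 6.1 is a reduction and gives no unconditional lower bound. The cubic barrier for this group of problems was recently broken [2], but to our knowledge no nearly quadratic algorithm is known for either negative triangles or maximum subarrays.

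## Appendix

**Proof of Lemma 2.1**

We use the following result of [1]. Let $H$ be a $p\times q$ array over a totally ordered set, with entries available in constant time. Suppose that $H[i,j]<H[i,j']$ implies $H[i',j]<H[i',j']$ whenever $i<i'$ and $j<j'$. Then a maximum of every row can be found in $O(p+q)$ time.

In the preprocessing, discard the rows and columns of $M$ that have no finite entry. Record the first and last finite positions $l_i$ and $r_i$ of each remaining row.

For $i<i'$ and $j<j'$, the Monge inequality shows that if $M[i,j']$ and $M[i',j]$ are finite, then so are $M[i,j]$ and $M[i',j']$. Hence $l_i$ and $r_i$ are non-decreasing in $i$. Moreover, $M[i,j]$ is finite for $l_i<j<r_i$. To see this, take a finite entry of column $j$. Combine it with $M[i,r_i]$ if it lies in a later row, and with $M[i,l_i]$ if it lies in an earlier row.

Given $z$, ignore the columns with $z_j=-\infty$. If none remain, every answer is $-\infty$. Otherwise define the lexicographically ordered entries

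$$H[i,j]=\begin{cases}(0,\ j)&\text{if } j<l_i,\\ (1,\ M[i,j]+z_j)&\text{if } l_i\le j\le r_i,\\ (-1,\ -j)&\text{if } j>r_i.\end{cases}$$

Suppose that $H[i,j]<H[i,j']$, where $j<j'$, and let $i'>i$. Then $j'\le r_i\le r_{i'}$. If $j<l_{i'}$, the definition gives $H[i',j]<H[i',j']$. Otherwise all four entries of $M$ are finite, and the Monge inequality gives the same conclusion.

We may therefore search $H$. If the maximum of a row has first component 1, its second component is the answer. For every other row the answer is $-\infty$. ∎

**Proof of Proposition 3.1**

Put $s_0=t_0=a$ and $s_{N+1}=t_{N+1}=c$. With this convention, a frame amounts to a choice of $b$, $d$ and heights in $\{0,\dots,N\}$ such that

$$\begin{aligned}&t_0\le\dots\le t_b,\qquad &&t_{b+1}\ge\dots\ge t_{N+1},\\ &s_0\ge\dots\ge s_d,\qquad &&s_{d+1}\le\dots\le s_{N+1}.\end{aligned}\tag{1}$$

We first show that the frame is proper exactly when

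$$s_{x+1}<t_x\quad\text{for all } x \text{ with } d\le x\le b,\tag{2}$$

$$s_x<t_{x+1}\quad\text{for all } x \text{ with } b\le x\le d.\tag{3}$$

Both $\alpha$ and $\gamma$ meet the vertical line at $x$ exactly when $d\le x\le b$. On that line, the lowest vertex of $\alpha$ has height $t_x$, and the highest vertex of $\gamma$ has height $s_{x+1}$. So (2) implies that they are disjoint.

Conversely, suppose that they are disjoint. On the line at $d$, the path $\gamma$ occupies the heights $[0,s_{d+1}]$, which gives (2) for $x=d$. Suppose that (2) holds for some $x<b$. Then $t_{x+1}\ge t_x>s_{x+1}$. Since $\gamma$ occupies $[s_{x+1},s_{x+2}]$ on the next line, we obtain $t_{x+1}>s_{x+2}$. This proves (2) by induction. Condition (3) is its left-right mirror image.

*From frames to regions.* Take a proper frame. By mirror symmetry we may assume that $d\le b$.

- For $i\le d$ we have $s_i\le a\le t_i$.
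- For $d<i\le b$ we have $s_i<t_{i-1}\le t_i$ by (2).
- For $i>b$ we have $s_i\le c\le t_i$.

Thus $s_i\le t_i$ in every column, and the value of the frame equals the gain of its region.

By (1), for each row $j$ the sets $\{i\mid t_i\ge j\}$ and $\{i\mid s_i<j\}$ are intervals. So is their intersection. Hence every row is undivided, and the columns are undivided by definition.

Let $C_i=\{j\mid s_i<j\le t_i\}$. We have $C_1\subseteq\dots\subseteq C_d$ and $C_{b+1}\supseteq\dots\supseteq C_N$, and $C_i\ne\emptyset$ for $d<i\le b$. The non-empty columns are therefore consecutive.

Suppose that $C_x$ and $C_{x+1}$ are non-empty. If $x<d$ or $x>b$, one contains the other. Otherwise $s_{x+1}<t_x$ by (2), and we also have $s_x<t_{x+1}$:

- if $x>d$, because $s_x\le s_{x+1}<t_{x+1}$;
- if $x<b$, because $s_x<t_x\le t_{x+1}$;
- if $x=b=d$, by (3).

Thus $C_x$ and $C_{x+1}$ intersect, and the region is connected.

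*From regions to frames.* Let $R$ be a non-empty rectilinear convex region occupying columns $l,\dots,r$. Write its rows in column $i$ as $s_i<j\le t_i$. Consecutive columns overlap, because $R$ is connected.

There are no columns $i<k<i'$ with $t_k<\min(t_i,t_{i'})$. Otherwise the connected part of $R$ in columns $i,\dots,k$ would contain a pixel of row $t_k+1$ to the left of column $k$. Likewise there would be one to the right, and that row would be divided.

Hence $t$ is non-decreasing up to a position $i^+$ of its maximum, and non-increasing afterwards. Similarly, $s$ is non-increasing up to a position $i^-$ of its minimum, and non-decreasing afterwards. By mirror symmetry we may assume that $i^-\le i^+$.

Set $b=i^+$ and $d=i^--1$. Extend the sequences by $s_i=t_i=t_l$ for $i<l$, and by $s_i=t_i=s_r$ for $i>r$. Then (1) holds, and (3) is vacuous because $d<b$.

For $l\le x<r$, the inequality in (2) follows from the overlap of the columns. For $x=l-1$ it reads $s_l<t_l$, and for $x=r$ it reads $s_r<t_r$. We have thus obtained a proper frame with $b\ne d$ whose region is $R$. ∎
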